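# On Investment-Consumption with a Consumption-Dependent Discount Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor who cannot commit trades in a Black–Scholes market up to a finite horizon $T$. She discounts the whole future at a rate $R(c)$ set by her prevailing consumption $c$. Her relative risk aversion $\gamma(c)$ is bounded away from zero, and $\gamma$ and $R$ are bounded together with all their derivatives in $\log c$. We prove that there is exactly one subgame perfect strategy in a class of smooth feedback rules, called regular, whenever
$$T\,\sup_{c>0}\frac{cR'(c)}{\gamma(c)}<1 .$$
The condition is one-sided. Under decreasing marginal impatience it holds at every horizon, however strongly the rate depends on consumption. The constant $1$ is optimal: for every such utility and market there are increasing functions $R$ for which regular equilibria cease to exist when the left side is arbitrarily close to $1$. The main step is an a priori Hölder estimate for a cross-diffusion system satisfied by marginal values.

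## 1 Introduction

Merton [16] solved the investment-consumption problem for a constant discount rate. Other forms of discounting can make optimal plans time inconsistent, and Ekeland and Pirvu [6] replaced such plans by subgame perfect strategies. Pirvu and Zhang [17, 18] let the rate depend on the state of the economy: at each date the investor discounts the entire future at the rate of the current regime.

Their regime is an exogenous Markov chain, but their motivation is endogenous time preference. They discuss two competing hypotheses. Under *increasing marginal impatience* (IMI) the discount rate rises with consumption, and under *decreasing marginal impatience* (DMI) it falls. An exogenous chain can imitate these patterns, but it omits the feedback from consumption to the rate. This paper asks whether an equilibrium survives when that feedback is present.

In the time consistent theory of Uzawa [21] and Epstein and Hynes [7], the rate is compounded along the consumption path. There IMI is the usual assumption because it yields stability [13]. The evidence that poorer households are more impatient [10] points instead to DMI; see [4]. We find that, without commitment, DMI is the well-behaved case.

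* Under DMI a unique regular equilibrium exists at every horizon. In general this holds when $\kappa T<1$, where $\kappa=\sup cR'(c)/\gamma(c)$ (Theorem 3.4).
* Under IMI regular equilibria can disappear at a finite horizon, and the bound $1/\kappa$ is asymptotically attained (Theorem 3.5).

Both results assume constant market coefficients and the smoothness conditions of Assumption 2.1.

The difficulty is that preferences depend on the current state, through the unknown strategy itself, while the volatility is controlled and unconstrained. Yong [22] solved the equilibrium equation when the volatility is not controlled. Mbodji [15] treats general utilities with a deterministic discount function. The preprint [23] gives global results for fully nonlinear equations in which the cost depends on the evaluation time. For dependence on the state there are explicit solutions such as [3], the general framework of [19], and the local theory of Lei and Pun [11], which becomes global when an a priori estimate is available. To my knowledge, none of these works gives existence at arbitrary horizons for the present problem.

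As in classical duality and in [15], we use marginal utility as the space variable. Marginal values then solve an equation in double divergence form, whose diffusion coefficient depends on ratios of the unknowns. Such ratios are known to be more regular than the solutions themselves, by work of Bauman [2] and Escauriaza [8]. Here, however, current consumption adds a source term that is not controlled a priori. We prove a weak Harnack inequality in the presence of this source, using Sturm's theorem on sign changes. We then use the nonlinear coupling to bound a Dini integral of the oscillation of the diffusion coefficient, which shows that the source is negligible at small scales. For Dini mean oscillation in the linear theory, see [5].

Section 2 describes the model and Section 3 states the results. Section 4 relates consumption risk to the discount rate. The proofs are in the Appendix.

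## 2 The Model

### 2.1 The financial market

A bank account pays a constant rate $r$. A stock has constant excess return $\mu>0$ and volatility $\sigma>0$, and we put $\theta=\mu/\sigma$. If the amount $\pi_s$ is held in the stock and $c_s$ is the consumption rate, wealth satisfies
$$dX_s=(rX_s+\mu\pi_s-c_s)\,ds+\sigma\pi_s\,dW_s ,$$
where $W$ is a Brownian motion.

### 2.2 Investment-consumption strategies

Throughout, $t\in[0,T]$ is the **time remaining** until the horizon. Let $\mathcal B$ be the class of smooth functions, on $\mathbb R$ or on $[0,T]\times\mathbb R$, that are bounded together with each of their derivatives.

A feedback strategy $(\bar\pi,\bar c)(t,x)$, $x>0$, is *regular* if $\bar\pi/x$ and $\log(\bar c/x)$ belong to $\mathcal B$ as functions of $(t,\log x)$. Started from $(t,x)$, it prescribes $(\bar\pi,\bar c)(t-s,X_s)$ for $0\le s\le t$.

### 2.3 The utility and the discount rate

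**Assumption 2.1.** The utility $U$ is smooth on $(0,\infty)$, with $U'>0$. Its relative risk aversion $\gamma(c)=-cU''(c)/U'(c)$ satisfies $\inf\gamma>0$. Both $\gamma$ and the discount rate $R$ belong to $\mathcal B$ as functions of $\log c$.

This assumption is in force throughout. It covers power and logarithmic utilities and their finite positive combinations. Define
$$\kappa=\sup_{c>0}\frac{cR'(c)}{\gamma(c)} .$$
Since $R$ is bounded, $\kappa\ge0$. DMI, meaning $R'\le0$, is the case $\kappa=0$.

### 2.4 The risk criterion

For a number $\rho$, let
$$J(t,x,\rho;\pi,c)=\mathbb E\Big[\int_0^te^{-\rho s}U(c_s)\,ds+e^{-\rho t}U(X_t)\,\Big|\,X_0=x\Big].$$
This is the criterion of [17], where $\rho$ is the rate of the current regime. Here the investor at $(t,x)$ uses $\rho=R(\bar c(t,x))$.

She takes this rate as given when she considers a deviation, as with the non-internalized discount factor of [20]. Along an equilibrium path, it is the rate set by her consumption an instant earlier.

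## 3 The Main Result

### 3.1 Subgame perfect strategies

For a regular strategy write $V(t,x,\rho)=J(t,x,\rho;\bar\pi,\bar c)$. A *deviation* is a progressively measurable pair $(\pi,c)$ with $\pi/X$ and $\log(c/X)$ bounded. Let $(\pi^\varepsilon,c^\varepsilon)$ follow the deviation on $[0,\varepsilon]$ and the feedback rule afterwards. The next definition follows [6, 17].

**Definition 3.1.** A regular strategy is *subgame perfect*, or a *regular equilibrium*, if for all $t>0$, $x>0$ and all deviations,
$$\liminf_{\varepsilon\downarrow0}\frac{V(t,x,\rho)-J(t,x,\rho;\pi^\varepsilon,c^\varepsilon)}{\varepsilon}\ge0\qquad\text{at }\rho=R(\bar c(t,x)).$$

**Lemma 3.2.** *A regular strategy is subgame perfect if and only if, for all $t>0$ and $x>0$,*
$$V_x=U'(\bar c),\qquad V_{xx}<0,\qquad \sigma\bar\pi V_{xx}=-\theta V_x. \tag{1}$$
*The derivatives are taken at fixed $\rho$ and then evaluated at $\rho=R(\bar c(t,x))$.*

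### 3.2 The marginal value function

We use the variable $z=-\log U'(c)$. Put
$$\iota(z)=(U')^{-1}(e^{-z}),\qquad u=U\circ\iota,\qquad \varrho=R\circ\iota .$$
Then $u'=e^{-z}\iota'>0$, the functions $\varrho$ and $(\log u')'$ belong to $\mathcal B$, and $\kappa=\sup\varrho'$.

Given $A,\beta\in\mathcal B$ with $\inf A>0$, write $\mathcal A^*G=(AG)_{zz}+(\beta G)_z$. Let $G(t,z,\rho)$ solve
$$G_t=\mathcal A^*G-\rho G+u',\qquad G(0,z,\rho)=u'(z). \tag{2}$$
Linear equations on the line are always solved in the class of functions of at most exponential growth, where solutions are unique.

Let $g_s>0$ solve $\partial_tg_s=\mathcal A^*g_s$ for $t>s$, with $g_s(s,\cdot)=u'$. Duhamel's formula gives
$$G=e^{-\rho t}g_0+\int_0^te^{-\rho(t-s)}g_s\,ds. \tag{3}$$
Hence the ratios
$$q_j=(-\partial_\rho)^jG/G$$
are the moments of a probability measure on $[0,t]$. In particular $0\le q_j\le t^j$ and $q_2\ge q_1^2$.

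The *equilibrium system* consists of (2) together with
$$D(t,z)=q_1(t,z,\varrho(z)),\qquad M(t,z)=q_2(t,z,\varrho(z)), \tag{4}$$
$$w=1-\varrho'D,\qquad A=\frac{\theta^2}{2w^2},\qquad \beta=\frac{A\,(1-2\varrho'D+\varrho'^2M-\varrho''D)+r-\varrho}{w}. \tag{5}$$
A *solution* is a pair $D,M\in\mathcal B$ satisfying these equations with $\inf w>0$. The quantity $D$ is a duration: it is the mean delay with which an additional unit of wealth yields its discounted utility.

**Lemma 3.3.** *Regular equilibria correspond one to one to solutions of the equilibrium system. Given a solution, let $\xi$ solve*
$$\xi_t=(A\xi_z)_z+(\beta-\theta\sqrt{2A})\,\xi_z-r\xi+\iota,\qquad \xi(0,\cdot)=\iota. \tag{6}$$
*Then $\xi(t,\cdot)$ is an increasing diffeomorphism onto $(0,\infty)$, and the equilibrium is*
$$\bar c(t,\xi(t,z))=\iota(z),\qquad \sigma\bar\pi(t,\xi(t,z))=\sqrt{2A}\,\xi_z. \tag{7}$$

Both lemmas are proved in Appendix A.

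### 3.3 Existence and uniqueness

**Theorem 3.4.** *Under Assumption 2.1 there is at most one regular equilibrium, and there is exactly one if $\kappa T<1$. In particular, if $R$ is nonincreasing, there is a unique regular equilibrium for every finite $T$.*

Appendix B contains the a priori estimate, and Appendix C completes the proof.

### 3.4 Increasing marginal impatience

A regular equilibrium restricts to one for any shorter horizon. Let $T^*(R)$ be the supremum of the horizons for which one exists. By Theorem 3.4, $T^*(R)\ge1/\kappa$.

Consider a smooth switch between two rates near a consumption level $c_0$. Let $\phi$ be a smooth, positive, nondecreasing function such that:

* $\phi$ is constant on $(-\infty,-1]$ and on $[1,\infty)$;
* $\phi$ is concave on $[0,\infty)$;
* $\max\phi'=\phi'(0)=1$.

The two rates $\phi(\pm1)$ may be arbitrarily close. Put
$$R_k(c)=\phi\Big(k\log\frac{U'(c_0)}{U'(c)}\Big),$$
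for which $\kappa=k$.

**Theorem 3.5.** *For every market as in Section 2.1, every $U$ as in Assumption 2.1, and every such $\phi$ and $c_0$,*
$$\lim_{k\to\infty}k\,T^*(R_k)=1 .$$
*Thus the constant $1$ in Theorem 3.4 cannot be increased.*

The proof is in Appendix D.

**Remark 3.6.** Replacing $k$ by $-k$ exchanges the two rates and gives $T^*=\infty$. So the direction of the switch decides whether breakdown occurs. Theorem 3.5 concerns regular equilibria only. I do not know whether equilibria with discontinuous consumption exist beyond $T^*$.

## 4 Consumption versus Discount Rate

By (5) and (7), the process $-\log U'(\bar c)$ has volatility $\theta/w$. Also $\iota'/\iota=1/\gamma$, and $D>0$ for $t>0$ by (3). This proves the following.

**Corollary 4.1.** *In a regular equilibrium the stock position is positive, and consumption is strictly increasing in wealth. For $t>0$, the volatility $\Sigma$ of log consumption satisfies*
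$$\theta=\big(\gamma(\bar c)-\bar c\,R'(\bar c)\,D\big)\,\Sigma,\qquad 0<D\le t .$$

For a constant rate this is the classical relation $\theta=\gamma\Sigma$. Wherever $R'<0$, consumption is strictly less volatile than that relation predicts.

Under IMI, higher consumption raises the discount rate, which raises consumption again. This loop has gain $\bar cR'D/\gamma$, and a regular equilibrium requires the gain to stay below one.

## 5 Appendix

### A. Proofs of Lemmas 3.2 and 3.3

**Proof of Lemma 3.2.** Under a regular strategy, $\log X$ solves an SDE with coefficients in $\mathcal B$. Moreover $\log(xU'(x))$ is Lipschitz in $\log x$. Differentiating the stochastic flow shows that $V$ is smooth and that, locally uniformly in $\rho$,
$$|(x\partial_x)^j\partial_\rho^iV|\le C_{ij}\,xU'(x),\qquad j\ge1,\ i\ge0. \tag{8}$$
Put
$$\Gamma^{\pi,c}=\tfrac12\sigma^2\pi^2V_{xx}+(rx+\mu\pi-c)V_x+U(c).$$
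Then $V_t=\Gamma^{\bar\pi,\bar c}-\rho V$, and Itô's formula gives
$$J(t,x,\rho;\pi^\varepsilon,c^\varepsilon)-V(t,x,\rho)=\mathbb E\int_0^\varepsilon e^{-\rho s}\big(\Gamma^{\pi_s,c_s}-\Gamma^{\bar\pi,\bar c}\big)(t-s,X_s,\rho)\,ds .$$

The integrand is continuous in the state and in the bounded proportions $\pi/X$, $\log(c/X)$. It grows polynomially in $X$ and $1/X$. Replacing the state by $(t,x)$ while keeping the proportions therefore costs $o(\varepsilon)$.

Constant proportions are allowed as deviations. So Definition 3.1 holds exactly when $(\bar\pi,\bar c)(t,x)$ maximizes $\Gamma^{\pi,c}$ at $\rho=R(\bar c(t,x))$. Since $\mu\neq0$, this is (1). ∎

**Proof of Lemma 3.3.** We first record two equations. For any $A,\beta\in\mathcal B$ with $\inf A>0$, define $G,D,M$ by (2) and (4), and put $w=1-\varrho'D$.

Let a superscript $\circ$ denote evaluation at $\rho=\varrho(z)$, and let $\mathsf w=1+\varrho'(z)\partial_\rho$. For any smooth $F(z,\rho)$, the chain rule gives
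$$e^z(F_z)^\circ=(e^zF^\circ)_z-e^z(\mathsf wF)^\circ,$$
$$e^z(F_{zz})^\circ=(e^zF^\circ)_{zz}-2\big(e^z(\mathsf wF)^\circ\big)_z+e^z(\mathsf w^2F+\varrho''F_\rho)^\circ .$$
Apply these to $\beta G$ and $AG$ respectively. Then $\hat H=e^zG^\circ$ satisfies
$$\hat H_t=(A\hat H)_{zz}+\big((\beta-2Aw)\hat H\big)_z+\ell_0\hat H+\iota', \tag{9}$$
where
$$\ell_0=A(1-2\varrho'D+\varrho'^2M-\varrho''D)-\beta w-\varrho .$$
If $\xi$ solves (6), then $H=\xi_z$ satisfies
$$H_t=(AH)_{zz}+\big((\beta-\theta\sqrt{2A})H\big)_z-rH+\iota'. \tag{10}$$
Both $H$ and $\hat H$ equal $\iota'$ at $t=0$.

*From a solution to an equilibrium.* The functions $\xi/\iota$ and $H/\iota'$ solve uniformly parabolic equations with coefficients in $\mathcal B$, source $1$ and initial value $1$. So they belong to $\mathcal B$ and are bounded away from zero. Hence (7) defines a regular strategy.

Under the change of variable $x=\xi(t,z)$,
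$$-\partial_t+\tfrac12\sigma^2\bar\pi^2\partial_{xx}+(rx+\mu\bar\pi-\bar c)\partial_x\quad\text{becomes}\quad-\partial_t+\partial_z(A\,\partial_z)+\beta\,\partial_z. \tag{11}$$
Indeed, the second order terms agree by (7), and the two operators agree on the function $x$ by (6). It follows that $\partial_z[V(t,\xi,\rho)]$ solves (2), so $V_x=G/H$.

By (5), $2Aw=\theta\sqrt{2A}$ and $\ell_0=-r$. Thus (9) and (10) coincide, and $H=\hat H$. This says that $V_x(t,\xi,\varrho(z))=e^{-z}$, which is the first condition in (1). Differentiating it in $z$ gives
$$HV_{xx}=-wV_x,$$
and the other two conditions follow.

*From an equilibrium to a solution.* Let $z(t,x)=-\log U'(\bar c(t,x))$. By continuity, (1) also holds at $t=0$, where it gives $\bar c(0,x)=x$. Differentiating its first condition in $x$ gives
$$xz_x\cdot\Big(1+\varrho'\frac{V_{x\rho}}{V_x}\Big)=\frac{\theta x}{\sigma\bar\pi}.$$
The right side is bounded below by a positive constant. Both factors on the left are continuous and bounded, by regularity and (8). The second factor equals $1$ at $t=0$. Hence both are positive and bounded away from zero.

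So $z(t,\cdot)$ has an inverse $\xi$, and (11) defines $A,\beta\in\mathcal B$ with $\sqrt{2A}=\sigma\bar\pi z_x$ bounded away from zero. Applying (11) to $x$ gives (6), and applying it to $V$ gives $V_x=G/H$.

The last display now reads $\sqrt{2A}\,w=\theta$, and the first condition in (1) reads $H=\hat H$. Subtracting (9) from (10) gives $\ell_0=-r$. This is (5). Finally, $D,M\in\mathcal B$ by linear parabolic regularity. ∎

### B. The a priori estimate

Let $\mathcal H^l$ be the parabolic Hölder space $H^{l,l/2}$ of [9], with norms taken over the whole line. We use three classical facts for uniformly parabolic equations in one space variable.

* **(P1)** For nondivergence equations with coefficients and source in $\mathcal H^l$, $l\notin\mathbb N$, and initial data in $\mathcal B$, bounded solutions satisfy global and local estimates in $\mathcal H^{l+2}$ [9, Ch. IV].
* **(P2)** For $v_t=(av_z)_z+bv_z+e$ with $a\in\mathcal H^\alpha$, bounded $b,e$ and smooth initial data, bounded solutions satisfy local estimates in $\mathcal H^{1+\alpha}$, up to the initial time [12, Ch. IV].
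* **(P3)** Suppose $v_t=av_{zz}+bv_z$ on a rectangle, with smooth coefficients, and $v$ does not vanish on the lateral sides. Then the number of sign changes of $v(t,\cdot)$ is nonincreasing. This is Sturm's theorem; see [1, 14].

**Proposition B.** *Let $\kappa T<1$. There are $\alpha\in(0,1)$ and $C$, depending only on $U,R,r,\theta,T$, such that every solution of the equilibrium system on an interval $[0,T_1]\subset[0,T]$ satisfies $\|(D,M)\|_{\mathcal H^{2+\alpha}}\le C$.*

**Proof.** Constants in $\lesssim$ and $\asymp$ depend only on the listed data. Radii $h$ range over a bounded interval fixed by those data.

Since $0\le D\le T$, we have $w\ge1-\kappa T$. Hence, for some $\Lambda\ge1$, we have $|\beta|\le\Lambda$ and $A=\mathfrak a(z,D)$, where
$$\mathfrak a(z,d)=\frac{\theta^2}{2(1-\varrho'(z)d)^2}$$
is Lipschitz on $\mathbb R\times[0,T]$ with values in $[\Lambda^{-1},\Lambda]$.

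Fix a spatial center and translate it to $0$. Put $\rho_0=\varrho(0)$ and
$$K=e^{\rho_0t}\,\frac{G(t,z,\rho_0)}{u'(0)},\qquad f=e^{\rho_0t}\,\frac{u'(z)}{u'(0)} .$$
Then $K_t=\mathcal A^*K+f$, $K(0,\cdot)=f(0,\cdot)$, and $e^{-C|z|}\lesssim f\lesssim e^{C|z|}$. By (3), the weights $K$ belonging to centers a bounded distance apart are comparable.

For test functions with Gaussian decay,
$$\frac d{dt}\int K\psi\,dz=\int K\,\mathcal D\psi\,dz+\int f\psi\,dz,\qquad \mathcal D\psi=\psi_t+A\psi_{zz}-\beta\psi_z. \tag{12}$$
Define
$$\mathcal Np=Ap_{zz}+\big(2(AK)_z/K+\beta\big)p_z .$$
Direct computation gives
$$(\partial_t-\mathcal A^*)(Kp)=K(p_t-\mathcal Np)+fp. \tag{13}$$
Differentiating (2) in $\rho$ and using (13), we obtain for $q_j=q_j(\cdot,\cdot,\rho_0)$, $j\ge1$,
$$\partial_tq_j=\mathcal Nq_j+jq_{j-1}-\frac fK\,q_j,\qquad q_j(0,\cdot)=0. \tag{14}$$
At this stage there is no uniform bound on $f/K$ or on the drift of $\mathcal N$.

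Since $\partial_\rho q_j=q_1q_j-q_{j+1}$, we also have
$$|D-q_1|+|M-q_2|\lesssim|z|. \tag{15}$$
Finally, write
$$m(t,h)=\int_{-h}^hK(t,z)\,dz,\qquad \langle p\rangle_{t,h}=\frac1{m(t,h)}\int_{-h}^h(Kp)(t,z)\,dz .$$

**Step 1. Doubling.** *With $\Phi(t,h)=\int K(t,z)e^{-z^2/h^2}dz$,*
$$\Phi(t,2h)\asymp\Phi(t,h)\asymp m(t,h)\asymp m(s,h)\qquad\text{for }|t-s|\le h^2. \tag{16}$$

Fix $t_0$. For $t\le t_0$ put $a=h^2+t_0-t$, $\zeta=z/\sqrt a$ and $\psi_\lambda=a^{-N}e^{-\lambda\zeta^2}$. Then
$$a\,\mathcal D\psi_\lambda/\psi_\lambda=N-2A\lambda+\lambda(4A\lambda-1)\zeta^2+2\lambda\beta\sqrt a\,\zeta .$$
Choose $N$ so large that this is at least $1$ for $\lambda=\Lambda$. For $\lambda=\lambda_0:=1/(8\Lambda)$, it is bounded above, and it is negative outside a fixed bounded range of $\zeta$. For both values of $\lambda$, $\int f\psi_\lambda\,dz\asymp a^{1/2-N}$.

Consequently, for a small constant $\epsilon>0$, the function $\chi=\psi_\Lambda-\epsilon\psi_{\lambda_0}$ satisfies $\mathcal D\chi\ge0$ and $\int f\chi\,dz\ge0$ at all times. By (12), $\int K\chi\,dz\ge0$ at $t_0$. That is,
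$$\epsilon\,\Phi(t_0,\sqrt{8\Lambda}\,h)\le\Phi(t_0,h/\sqrt\Lambda).$$
This proves the first relation in (16). The second follows by taking $L$ large in
$$\Phi(t,h)\le m(t,Lh)+e^{-3L^2/4}\,\Phi(t,2h).$$

Testing with $\psi_\Lambda$ alone gives
$$h^{-2N}\Phi(t_0,h)\gtrsim(h^2+t_0)^{1/2-N}+\int_0^{t_0}a^{1/2-N}dt\gtrsim h^{3-2N}.$$
Thus $\Phi\gtrsim h^3$. By (12),
$$|\Phi_t(t,h)|\lesssim h^{-2}\Phi(t,2h)+h\lesssim h^{-2}\Phi(t,h),$$
which proves the last relation.

**Step 2. A weak Harnack inequality.** *Suppose $t-s\asymp h^2$, and $p\ge0$ satisfies $p_t\ge\mathcal Np$ on $[s,t]\times[-8h,8h]$. Then*
$$\min_{|z|\le h}p(t,z)\gtrsim\langle p\rangle_{s,h}. \tag{17}$$

Take $\epsilon>0$ and a fine grid. Consider the piecewise linear function equal to $(p(s,\cdot)-\epsilon)^+$ at the grid points of $[-h,h]$ and to $0$ at the other grid points. It lies below $p(s,\cdot)$, and it is a sum of tent functions supported in $[-2h,2h]$.

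By comparison and linearity, it therefore suffices to treat the solution of $p_t=\mathcal Np$ with one such tent as initial value and zero lateral values. For this $p$ we show
$$\min_{|z|\le h}p(t,z)\gtrsim\frac1{m(s,h)}\int(Kp)(s,z)\,dz. \tag{18}$$

Let $a$ decrease linearly from $25h^2$ at time $s$ to $h^2$ at time $t$, so that $|a'|\asymp1$. Put
$$y=\big(1-(z-2h)^2/a\big)^+,\qquad \psi=(h^2/a)^Ny^3 .$$
For $N$ large,
$$a\,\mathcal D\psi\ge(h^2/a)^N\,y\,\big(|a'|Ny^2-Cy+24A\big)\ge0 .$$
The support of $\psi$ lies in $[-7h,7h]$. At time $s$, $\psi\gtrsim1$ on $[-2h,2h]$. At time $t$, $\psi\le\mathbf 1_{[h,3h]}$.

By (13), $(\partial_t-\mathcal A^*)(Kp)\ge0$. Hence
$$\int_h^{3h}(Kp)(t,z)\,dz\gtrsim\int(Kp)(s,z)\,dz .$$
By (16), the lower bound in (18) thus holds at some point of $[h,3h]$. In the same way it holds at some point of $[-3h,-h]$.

For each $\lambda>0$, the function $p-\lambda$ is negative on the lateral sides and initially has at most two sign changes. By (P3), $p(t,\cdot)$ cannot fall below the smaller of its values at the two points anywhere between them. This proves (18).

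**Step 3. Improving the lower bound on the mass.** *We claim that*
$$m(t,h)\gtrsim h^2. \tag{19}$$
The source adds mass of order $h^3$ to a parabolic cylinder of radius $h$, so (19) makes it negligible at small scales. This step uses the coupling $A=\mathfrak a(z,D)$.

Fix $t_0>0$ and let $L=\sqrt{12\Lambda}$. For $h\le\sqrt{t_0}$ define
$$S(h)=\max\{q_1(t,z)-t:\ t_0-h^2\le t\le t_0,\ |z|\le8Lh\}.$$
This function is continuous and nondecreasing, with values in $[-T,0]$. Therefore
$$\int_0^{\sqrt{t_0}}\big(S(h)-S(h/8)\big)\frac{dh}h\le T\log8. \tag{20}$$

By (14), $p=S(h)-q_1+t$ is a nonnegative supersolution on the box defining $S(h)$. Put $s=t_0-h^2$ and apply (17) with radius $Lh$. This gives
$$\langle p\rangle_{s,Lh}\lesssim S(h)-S(h/8).$$
Define $\bar A(s)=\mathfrak a(0,s+S(h))$, noting that $s+S(h)\in[0,T]$. By (15),
$$\langle|A-\bar A|\rangle_{s,Lh}\lesssim S(h)-S(h/8)+h. \tag{21}$$

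Now let
$$a(s)=2\int_s^{t_0}\bar A,\qquad \varphi(\zeta)=\big((1-\zeta^2/6)^+\big)^3,\qquad \psi=a^{-1}\varphi(z/\sqrt a).$$
Then $a\asymp h^2$, and $\psi(s,\cdot)$ is supported in $[-Lh,Lh]$. With $y=\zeta^2/6\le1$,
$$\psi_s+\bar A\psi_{zz}=\frac{\bar A}{a^2}\,(\varphi''+\zeta\varphi'+2\varphi)=\frac{\bar A}{a^2}\,(1-y)(1-5y+8y^2)\ge0 .$$

Let $E(s)=\int K\psi\,dz$, which is comparable to $h^{-2}m(s,h)$ by (16). From (12) and (21),
$$E'(s)\ge-Ch^{-2}\big(S(h)-S(h/8)+h\big)E(s).$$
Since $ds=-2h\,dh$, the bound (20) gives $E(s)\gtrsim E(0)\asymp t_0^{-1/2}\gtrsim1$.

Together with (16), this proves (19) at time $t_0$ for $h\le\sqrt{t_0}$. For larger $h$, we have $m(t_0,h)\asymp m(0,h)\asymp h$.

**Step 4. Hölder continuity of $D$ and $M$.** Let $Q_h$ be the part of $[t_0-h^2,t_0]\times[-h,h]$ where $t\ge0$, and let $j\in\{1,2\}$. We show that there is $\alpha>0$ such that, for each small $h$, some number $d_h$ satisfies
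$$\langle|q_j-d_h|\rangle_{t,h}\lesssim h^\alpha\qquad\text{at all times }t\text{ of }Q_h. \tag{22}$$

Put $\ell=h^{3/4}$. If $t_0\le\ell^2$, take $d_h=0$, since $q_j\le t^j$. Otherwise solve
$$p^0_t=\mathcal Np^0,\qquad p_t=\mathcal Np+jq_{j-1}$$
in $Q_\ell$, both with the values of $q_j$ on the parabolic boundary. Both solutions are nonnegative and bounded, and $|p-p^0|\lesssim\ell^2$.

Apply (17) to $p^0-\inf p^0$ and $\sup p^0-p^0$ on $Q_{8h'}\subset Q_\ell$, starting at time $t_0-2h'^2$, and add the two inequalities. The oscillation of $p^0$ on $Q_{h'}$ is then at most a fixed fraction, less than one, of its oscillation on $Q_{8h'}$. Iterating gives
$$\operatorname{osc}_{Q_h}p^0\lesssim(h/\ell)^{\alpha_0}$$
for some $\alpha_0>0$.

By (13) and (14), $P=K(p-q_j)$ solves $P_t=\mathcal A^*P+fp$ and vanishes on the parabolic boundary of $Q_\ell$. Hence $P\ge0$, and the lateral boundary terms can only reduce its integral. So $\int P\,dz\lesssim\ell^3$. By (19),
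$$\langle|p-q_j|\rangle_{t,h}\lesssim\ell^3/h^2=h^{1/4}.$$
This proves (22). By (15), it also holds with $D$ or $M$ in place of $q_j$.

Doubling gives $|d_h-d_{h/2}|\lesssim h^\alpha$. By continuity, $d_h$ tends to the value at $(t_0,0)$. Hence
$$\langle|D-D(t_0,0)|\rangle_{t,h}\lesssim h^\alpha\qquad\text{at all times of }Q_h .$$
For $(t_1,z_1)\in Q_{h/2}$, apply the same estimate centered at that point, with radius $h/2$. Average both estimates over $|z-z_1|\le h/2$ at time $t_1$. This interval has mass comparable to $m(t_1,h)$, so
$$|D(t_1,z_1)-D(t_0,0)|\lesssim h^\alpha .$$
The same holds for $M$. Thus $D,M,A,\beta$ are bounded in $\mathcal H^\alpha$.

**Step 5. Higher regularity.** Test (12) with
$$\psi=a^{-1/2}e^{-z^2/(2a)},\qquad a=2A(t_0,0)(t_0-t).$$
Let $E=\int K\psi\,dz$ and $h=\sqrt{t_0-t}$. Step 4 and (16) give
$$-Ch^{\alpha-2}E\le E'\le Ch^{\alpha-2}E+C .$$
The function $h^{\alpha-2}$ is integrable in time, $E(0)\asymp1$, and $E(t_0-)=\sqrt{2\pi}\,K(t_0,0)$. Hence $K(t_0,0)\asymp1$. Since the center was arbitrary, $G\asymp u'$ everywhere.

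From now on, $\rho_0$ may be any number in the range of $\varrho$. Let $F=\int_0^zf$, and define $\eta$ by
$$\eta_z=K,\qquad \eta_t=(A\eta_z)_z+\beta\eta_z+F,\qquad\eta(0,0)=0 .$$
Then $\eta$ is bounded for $|z|\le2$, because $\eta_z$ is bounded there and so is the time derivative of the integral of $\eta$ against a fixed bump function. By (P2), $\eta$ is bounded in $\mathcal H^{1+\alpha}$ for $|z|\le1$.

In particular $K\in\mathcal H^\alpha$ there, and $(t,z)\mapsto(t,\eta)$ is bi-Lipschitz for the parabolic distance. In the new variables, (14) becomes
$$\partial_tq_j=\partial_\eta(AK^2\,\partial_\eta q_j)-F\,\partial_\eta q_j+jq_{j-1}-(f/K)q_j .$$
By (P2) and a change of variables back, every $q_j$ is bounded in $\mathcal H^{1+\alpha}$, uniformly in the center and in $\rho_0$.

All $\rho$-derivatives of $q_j$ are polynomials in $q_1,q_2,\dots$. So these bounds survive the substitution $\rho=\varrho(z)$, and $D,M,A,\beta$ are bounded in $\mathcal H^{1+\alpha}$.

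The equation for $\eta$, written in nondivergence form, now has coefficients in $\mathcal H^\alpha$. By (P1), $K$ is locally bounded in $\mathcal H^{1+\alpha}$. Then (14) has coefficients in $\mathcal H^\alpha$, and (P1) bounds every $q_j$ in $\mathcal H^{2+\alpha}$. Substituting $\rho=\varrho(z)$ again finishes the proof. ∎

### C. Proof of Theorem 3.4

Fix $w_0>0$ and $\alpha\in(0,1)$. Modify the expressions (5) for $A$ and $\beta$ outside the set
$$\{0\le D\le T,\ \ 0\le M\le T^2,\ \ w\ge w_0\},$$
so that they become smooth functions of $(z,D,M)\in\mathbb R^3$, bounded with all derivatives, and $\inf A>0$.

For a pair $(D,M)$, compute $A$ and $\beta$, solve (2), and let $\Psi(D,M)$ be the pair given by the right sides of (4). The restriction of $\Psi(D,M)$ to $[0,t]$ depends only on the restriction of $(D,M)$ to $[0,t]$.

*The map $\Psi$ gains one derivative.* Let $(D,M)$ lie in a bounded subset of $\mathcal H^{n+\alpha}$, with $n\ge2$. The equation for $G/u'$ has coefficients in $\mathcal H^{n-2+\alpha}$. By (P1) and the maximum principle, $G/u'$ is bounded in $\mathcal H^{n+\alpha}$ and bounded away from zero.

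Equation (14) involves only first derivatives of $A$ and $G$, so its coefficients lie in $\mathcal H^{n-1+\alpha}$. By (P1), each $q_j$ is bounded in $\mathcal H^{n+1+\alpha}$, and hence so is $\Psi(D,M)$. In particular, any fixed point in $\mathcal H^{2+\alpha}$ belongs to $\mathcal B$.

Applying the same estimates to differences shows that $\Psi:\mathcal H^{2+\alpha}\to\mathcal H^{3+\alpha}$ is Lipschitz on bounded sets. These constants are uniform over subintervals $[0,T_1]$, since coefficients of Hölder order less than two can be extended constantly in time without increasing their norms.

We also use an interpolation inequality. If a function $v$ on $[0,T_1+\delta]\times\mathbb R$, with $\delta\le1$, satisfies $v=v_t=0$ for $t\le T_1$, then
$$\|v\|_{\mathcal H^{2+\alpha}}\le C\delta^{1/2}\|v\|_{\mathcal H^{3+\alpha}}. \tag{23}$$
By (14), every image of $\Psi$ has value $(0,0)$ and time derivative $(1,0)$ at $t=0$.

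*Uniqueness.* Given two solutions, choose $w_0$ below both values of $\inf w$. Both are then fixed points of $\Psi$. If they agree on $[0,T_1]$, the Lipschitz estimate and (23) show that they agree on $[0,T_1+\delta]$, with $\delta$ independent of $T_1$. So they coincide.

*Existence.* Let $\kappa T<1$. Take $w_0=1-\kappa T$, and take $\alpha$ from Proposition B. By (3), every fixed point has $0\le D\le t$ and $0\le M\le t^2$. The modification of (5) is therefore inactive, and every fixed point is a solution.

Suppose a solution is known on $[0,T_1]$. If $T_1=0$, let $v^0=(t,0)$. Otherwise let $v^0$ be an $\mathcal H^{3+\alpha}$ extension of the solution beyond $T_1$.

On $[0,T_1+\delta]$, consider the pairs that agree with $v^0$ up to time $T_1$ and lie within distance $1$ of it in $\mathcal H^{2+\alpha}$. By (23), $\Psi$ maps this set into itself and is a contraction, once $\delta$ is small in terms of $\|v^0\|_{\mathcal H^{3+\alpha}}$.

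Proposition B and the gain of one derivative bound the solution in $\mathcal H^{3+\alpha}$, independently of $T_1$. After the first step $T_1$ is bounded away from zero, so the extensions can also be chosen uniformly bounded. Thus $\delta$ can be kept fixed, and $T$ is reached in finitely many steps. Lemma 3.3 completes the proof. ∎

### D. Proof of Theorem 3.5

Theorem 3.4 gives $kT^*(R_k)\ge1$. For the upper bound, multiply $U$ by a constant so that $U'(c_0)=1$. Then $\varrho(z)=\phi(kz)$.

Fix $\epsilon\in(0,1)$ and put
$$t_1=(1+\epsilon)/k,\qquad t_2=(1+2\epsilon)/k .$$
Suppose the equilibrium system has a solution on $[0,t_2]$. We derive a contradiction for large $k$. Constants below may depend on $\epsilon$, but not on $k$ or on the solution.

*The coefficients.* For $|z|\ge1/k$ we have $A=\theta^2/2$ and $|\beta|\le C$. Since $\varrho'\ge0$, we have $0<w\le1$ and $2A\ge\theta^2$ everywhere. For $z\ge0$, the inequalities $\varrho''\le0$ and $M\ge D^2$ give
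$$\beta\ge(r-\varrho)/w\ge-CA. \tag{24}$$

Let $Y$ be the diffusion
$$dY=-\beta(t,Y)\,dt+\sqrt{2A(t,Y)}\,dB,$$
where $B$ is a Brownian motion. Then $g_s(t,\cdot)$ is the density of $Y_t$ when $Y$ starts at time $s$ from the measure $u'(y)\,dy$. Define
$$\nu=\int u'(y)\;\mathbb P\big(Y\text{ visits }0\text{ during }[t_1,t_2]\ \big|\ Y_0=y\big)\,dy .$$

*An upper bound on $\nu$.* Put $K^1=\int_0^te^{\phi(0)s}g_s\,ds$. At $z=0$, formula (3) gives
$$D\ge\frac{t\,g_0}{g_0+K^1},$$
while $w>0$ gives $kD<1$. Hence $K^1(t,0)\ge\epsilon\,g_0(t,0)$ for $t\in[t_1,t_2]$.

Let $\tilde g$ be the part of $g_0$ carried by paths that avoid $0$ during $[t_1,t]$. On each half-line it solves $\tilde g_t=\mathcal A^*\tilde g$, vanishes at $z=0$, and equals $g_0$ at time $t_1$.

On each half-line, $K^1-\epsilon(g_0-\tilde g)$ is therefore a supersolution of at most exponential growth, with nonnegative initial and boundary values. By the maximum principle,
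$$\epsilon\,(g_0-\tilde g)\le K^1\qquad\text{at time }t_2. \tag{25}$$

Choose a smooth $\omega>0$ that equals $1$ on $[-1,1]$ and $e^{-L|z|}$ for large $|z|$, with $L$ so large that $\int u'\omega<\infty$. For $k\ge1$ we have $|A\omega''-\beta\omega'|\le C\omega$, because $\omega$ is constant wherever the coefficients may be large.

So over any time span of length at most $t_2$, the conditional expectation of $\omega(Y)$ changes by a bounded factor. Using the strong Markov property at the first visit to $0$ after $t_1$, we get at time $t_2$
$$\int(g_0-\tilde g)\,\omega\,dz\gtrsim\nu,\qquad\int K^1\omega\,dz\lesssim t_2 .$$
With (25), this gives $\nu\lesssim1/k$.

*A lower bound on $\nu$.* Let $h=k^{-1/2}$. On $[h,4h]$, the process $Y$ is a Brownian motion with volatility $\theta$ and bounded constant drift. Since $t_1\le2h^2$, a path started in $[2h,3h]$ stays in $[h,4h]$ until $t_1$ with probability bounded below.

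On that event, (24) shows that after time $t_1$, and until $Y$ reaches $0$,
$$Y_t\le4h+N_t+C\langle N\rangle_t,\qquad N_t=\int_{t_1}^t\sqrt{2A}\,dB .$$
Moreover $\langle N\rangle_{t_2}\ge b:=\theta^2\epsilon h^2$. Write $N$ as a Brownian motion $\tilde B$ run with the clock $\langle N\rangle$. If $\tilde B_b<-4h-Cb$, then $Y$ reaches $0$ by time $t_2$. The conditional probability of this event is bounded below independently of $k$.

Integrating over $y\in[2h,3h]$ gives $\nu\gtrsim k^{-1/2}$. For large $k$ this contradicts $\nu\lesssim1/k$.

By Lemma 3.3, $kT^*(R_k)\le1+2\epsilon$ for all large $k$. Since $\epsilon$ was arbitrary, the theorem follows. ∎
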